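# Two critical noise levels for epochwise double descent in a ReLU network

Claude

*Autonomous unpublished manuscript*

## Abstract

When a neural network is trained on noisy labels, its test error can fall, rise and fall again. Stephenson and Lee proposed that two critical noise levels govern this epochwise double descent: it appears above the first, and early stopping becomes optimal above the second. Their evidence was experiments and a linear model with specially structured noise. We prove this picture for a two-layer ReLU network whose layers are both trained by gradient flow on the cross entropy, using two Gaussian clusters with independently flipped labels. We first derive the exact learning curve in a limit where the width is much smaller than the sample size, which is much smaller than the dimension. Suppose the output weights start small and training stops at loss $\rho^{-\theta}$, where $\rho$ is the signal strength and $\theta>1$. As $\rho\to\infty$, both transitions are sharp, and they occur at the flip probabilities
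$$\epsilon_1=\frac{c_*}{\rho\log\rho}\quad(c_*\approx0.807),\qquad \epsilon_2=\frac{\theta^2(\theta^2-1)}{(2\theta-1)^2\rho}.$$
In the same model we find the exact rate of the second descent, show that the square loss never produces one, and show that subtracting the initial features removes the peak.

## 1 Introduction

Deciding when to stop training is usually left to a validation set: once the validation error starts to rise, training ends. Epochwise double descent (EDD) makes this rule unreliable, because the rise may be followed by a second and deeper descent [1]. One would like to know in advance when the wait is worthwhile.

Stephenson and Lee [2] proposed an answer in terms of label noise. In their ResNet18 experiments the error decreases monotonically at low noise. At intermediate noise EDD occurs, and the end of training is best. At high noise EDD still occurs, but the first minimum is best. They reproduced these phases in linear regression by assuming that the noise avoids all directions of small variance. They noted that uniform noise gives no EDD in their model, and left open which noise model describes a network trained on corrupted labels.

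Our goal is to derive the three phases from ordinary label flips, in a nonlinear network trained with the cross entropy. We study a two-layer ReLU network on a Gaussian mixture, in the high-dimensional limit specified in Sec. 3. Within this model our contributions are the following.

1. We find the exact limiting test error at every training time (Theorem 1).
2. For a strong signal and small initial output weights, we prove that both critical noise levels exist, and we determine them including their leading constants (Theorem 4). The first does not depend on the training budget.
3. Under the same conditions, at any fixed positive noise level the error falls almost to zero and climbs back to a constant (Theorem 3). It then vanishes as an explicit power of the training loss (Theorem 2).
4. We give two ways to remove EDD. The square loss removes the second descent and leaves a positive error (Theorem 5). Subtracting the initial features removes the peak and gives vanishing error (Theorem 6).

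The mechanism needs no informative features that are slow to learn, since the data have only one informative direction. Memorizing wrong labels makes the output layer grow, and this amplifies the random function that the network computed at initialization. Once the wrong labels are fitted, the cross entropy keeps increasing the margins, and the signal outgrows the random function again.

## 2 Related work

Nakkiran et al. [1] documented EDD and observed that label noise accentuates it. Heckel and Yilmaz [3] explained it as a superposition of bias-variance tradeoffs on different time scales. They characterized the risk of linear regression and gave an upper bound for two-layer networks in the kernel regime. Learning curves with EDD have since been derived for linear teacher-student models [4], random features [5] and decoupled two-layer linear networks [6]. These analyses use the square loss, and [2] treats the cross entropy through a high-temperature reduction to that loss. Recent studies of noise-induced EDD in deep classifiers [7, 8] are empirical.

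Two results on training dynamics are especially close. Boncoraglio and Zdeborová [9] find a sharp boundary for the usefulness of early stopping under label noise, for square-loss gradient flow with a fixed kernel. Montanari and Urbani [10] study two-layer networks under the square loss by dynamical mean field theory. They find that late growth of the output layer lets the network fit noise and raises the test error. The rise in our model has the same origin. What we add is the second descent and the two noise thresholds. We know of no earlier proof of either threshold for a nonlinear network.

Our data model comes from work on benign overfitting [11, 12], which bounds the error of the trained classifier. Shang et al. [13] train both layers of a convolutional network on clean labels and show that the output initialization affects this error. These works assume, in our notation, that $\rho$ is bounded, whereas our phase diagram concerns large $\rho$. That prolonged margin growth can erase the effect of initialization is known from [14].

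We borrow three tools: the conservation law between layers [15], the comparison of a gradient path with multiples of the maximum-margin direction [16], and the subtraction of a network's initial output [17, 18].

## 3 Setup and limiting training dynamics

We draw $n$ independent examples
$$x_i=y_i\mu+z_i\in\mathbb R^d,\qquad z_i\sim\mathcal N(0,I_d/d),\qquad \|\mu\|^2=2\rho/n,$$
with $y_i$ uniform on $\{\pm1\}$. The observed label is $\tilde y_i=\zeta_iy_i$, where the independent signs $\zeta_i$ equal $-1$ with probability $\epsilon\in[0,1/2)$. The parameter $\rho>0$ measures how fast the shared signal is learned relative to the memorization of one example.

The network is $f(x)=a^\top\sigma(Wx)$, with $\sigma(u)=\max(u,0)$ and even width $p$. Let $\omega^2=\frac12-\frac1{2\pi}$ be the variance of $\sigma$ at a standard Gaussian input. The entries of $W(0)=W_0$ are independent $\mathcal N(0,1)$ variables. We set $a(0)=\alpha_0e/\omega$, where $e_j=(-1)^j/\sqrt p$ and $\alpha_0>0$.

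Both layers follow the gradient flow of $\hat{\mathcal L}=\frac1n\sum_iL(\tilde y_if(x_i))$:
$$W'=-2\omega^2n\,\nabla_W\hat{\mathcal L},\qquad a'=-\frac{\beta}{\omega^2}\nabla_a\hat{\mathcal L}.$$
Here $\beta>0$ sets the relative speed of the output layer. Since $\sigma$ is homogeneous, this is equivalent to a common learning rate with a rescaled initialization. We allow any absolutely continuous solution, with $\sigma'(0)\in[0,1]$.

Unless stated otherwise, $L(x)=\log(1+e^{-x})$ is the cross entropy. The square loss is $L(x)=\frac12(1-x)^2$. In both cases we write $\ell=-L'$. The test error $\hat{\mathcal E}(t)$ is the probability that $yf(x)\le0$ on a fresh example with its clean label.

We hold $\rho,\beta,\alpha_0,\epsilon$ fixed and take
$$p\to\infty,\qquad p/n\to0,\qquad (n+p^2)/d\to0. \tag{1}$$

To describe the limit, let $g\sim\mathcal N(0,1)$ and let $\zeta$ be an independent sign with $\mathbb P(\zeta=-1)=\epsilon$. Define a function $h(t;g,\zeta)$ and scalars $s(t),\alpha(t)$ by
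$$h'=\alpha\,\ell(\alpha q),\qquad s'=\rho\alpha\,\mathbb E[\zeta\ell(\alpha q)],\qquad \alpha'=\beta\,\mathbb E[q\,\ell(\alpha q)],\qquad q=h+\zeta s, \tag{2}$$
starting from $h=g$, $s=0$, $\alpha=\alpha_0$. Put
$$\mathcal L(t)=\mathbb E L(\alpha q),\qquad \mathcal E(t)=\Phi(-s(t)),$$
where $\Phi$ is the standard normal distribution function.

**Theorem 1 (learning curve).** *For either loss, in the limit (1), $\hat{\mathcal L}\to\mathcal L$ and $\hat{\mathcal E}\to\mathcal E$ in probability, uniformly on bounded time intervals.*

The variable $\alpha$ is the gain of the output layer and $s$ is the learned signal. The function $h$ is the part of a training margin specific to one example. On a fresh example, $yf(x)$ is asymptotically distributed as $\alpha(s+g)$, where $g$ comes from the initial weights.

Theorems 2–5 concern the limiting curve $\mathcal E$, so any limit in $t$ or $\rho$ is taken after (1). By Theorem 1, strict inequalities between errors at fixed times hold for the network with probability tending to one. All proofs are in the appendix.

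## 4 How epochwise double descent arises

We say that **EDD occurs** on a time interval if it contains $t_1<t_2<t_3$ with
$$\mathcal E(0)>\mathcal E(t_1)<\mathcal E(t_2)>\mathcal E(t_3).$$
With clean labels, (2) gives $s'>0$ at all times, so EDD never occurs. With noise, $s$ decreases exactly when the flipped examples carry more than half of the total gradient weight $\mathbb E\ell$. Any such loss of signal is eventually recovered.

**Theorem 2 (the final descent).** *For all $\rho,\beta,\alpha_0>0$ and $\epsilon<1/2$, as $t\to\infty$ we have $\mathcal L(t)\to0$ and*
$$\mathcal E(t)=\mathcal L(t)^{\chi+o(1)},\qquad \chi=\frac{(1-2\epsilon)^2}{2(1+1/\rho)^{3/2}\sqrt{\beta\,(4\epsilon(1-\epsilon)+1/\rho)}}.$$

Before this happens, the network can lose a constant amount of accuracy.

**Theorem 3 (the first descent and the peak).** *Fix $\beta>0$ and $\bar\epsilon<1/2$. There are $c,C>0$ such that, for all large $\rho$, all $0<\alpha_0\le\rho^{-1/3}$ and all $\epsilon\in[\rho^{-2/5},\bar\epsilon]$, some times $t_0<t_1$ satisfy*
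$$\mathcal E(t_0)\le e^{-c\sqrt\rho},\qquad \mathcal E(t_1)\ge\Phi\big(-C\epsilon^{-1/2}\log(4/\epsilon)\big).$$

For fixed $\epsilon>0$ and large $\rho$, the error therefore falls from $1/2$ almost to zero, returns to a level bounded below independently of $\rho$, and then tends to zero.

The informal reason is that flipped examples, until they are memorized, hold the mean test logit $\alpha s$ near $\log((1-\epsilon)/\epsilon)$. Memorizing them increases $\alpha$, so $s$ must fall. Once they are memorized, the restriction on $\alpha s$ is lifted.

## 5 The second descent pays off only between two noise levels

By Theorem 2, unlimited training beats every finite stopping time. A comparison with early stopping therefore needs a budget. We fix $\theta>1$ and end training at the time $T$ with $\mathcal L(T)=\rho^{-\theta}$.

Let $c_*\approx0.807$ be the unique positive solution of
$$2c\int_0^1e^{-c(w+w^2/2)}\,dw=1,$$
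and set
$$\epsilon_1=\frac{c_*}{\rho\log\rho},\qquad \epsilon_2=\frac{\theta^2(\theta^2-1)}{(2\theta-1)^2\rho}.$$

**Theorem 4 (phase diagram).** *Fix $\beta>0$, $\theta>1$, $\bar\epsilon<1/2$ and $\eta\in(0,1)$. The following holds for all sufficiently large $\rho$ and all $0<\alpha_0\le\rho^{-1/3}$.*

1. ***No double descent.*** *If $\epsilon\le(1-\eta)\epsilon_1$, then $\mathcal E$ is strictly decreasing on $[0,T]$.*
2. ***Double descent, and the end of training is best.*** *If $(1+\eta)\epsilon_1\le\epsilon\le(1-\eta)\epsilon_2$, then EDD occurs on $[0,T]$, and $T$ is the unique minimizer of $\mathcal E$ on $[0,T]$.*
3. ***Double descent, and early stopping is best.*** *If $(1+\eta)\epsilon_2\le\epsilon\le\bar\epsilon$, then $\mathcal E(t)<\mathcal E(T)$ for some $t<T$. EDD occurs on $[0,\infty)$, and already on $[0,T]$ if $\epsilon\le\rho^{-2/5}$.*

These correspond to the phases NDD-NES, EDD-NES and EDD-ES of [2], in the order observed there.

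The first threshold is decided by a race. Below $\epsilon_1$, the flipped examples are memorized before they can outweigh the clean ones. The second threshold compares the signal gained by further training with the amplification caused by memorization. A larger budget raises $\epsilon_2$ and leaves $\epsilon_1$ unchanged.

## 6 Removing the second descent by changing the loss

At high temperature, the cross entropy and the square loss give equivalent dynamics in a linear model [2]. In our network they lead to different phase diagrams.

**Theorem 5 (square loss).** *Under the square loss, for all $\rho,\beta,\alpha_0>0$ and $\epsilon<1/2$, the curve $\mathcal E$ either decreases forever, or decreases up to some time and increases forever after. In particular EDD never occurs. Moreover $\inf_t\mathcal E(t)>0$.*

Under the square loss it is therefore optimal to stop at the first rise of $\mathcal E$. The price is an error floor, which the cross entropy does not have.

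## 7 Removing the peak by subtracting the initial features

Keep cross-entropy training unchanged, but predict with
$$f^\circ(x)=a(t)^\top\big(\sigma(W(t)x)-\sigma(W_0x)\big).$$
Unlike the centering in [17, 18], this subtracts the initial features weighted by the *current* output layer. That weighting matters because the output layer is what amplifies them.

**Theorem 6 (subtracting the initial features).** *For all $\rho,\beta,\alpha_0>0$, $\epsilon<1/2$ and $t>0$, the test error of $f^\circ$ tends to zero in probability in the limit (1).*

In this model, then, the random initial features account for the entire peak.

## 8 Discussion and conclusion

The two critical noise levels proposed in [2] can arise from independent label flips, with no assumption about how the noise aligns with the data. In our network the rise comes from amplification of the initialization. The second descent comes from the continued growth of margins under the cross entropy.

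The results have limits. They concern gradient flow on two Gaussian clusters in the regime (1), where only a vanishing fraction of ReLU gates change. The threshold formulas are asymptotic in $\rho$. Near the thresholds the errors being compared are very small, of size $\exp(-\Theta(\sqrt\rho\log\rho))$, and the peak of constant height is proved for fixed $\epsilon$. Monotonicity below $\epsilon_1$ is proved up to time $T$ for every fixed $\theta$, and not on the whole half-line.

We do not treat the dependence on width or the last-layer refit studied in [2], and we do not claim that our mechanism is the one at work in ResNet18. Theorem 6 suggests an experiment that could test this.

## References

[1] P. Nakkiran, G. Kaplun, Y. Bansal, T. Yang, B. Barak, I. Sutskever. Deep double descent: where bigger models and more data hurt. arXiv:1912.02292.

[2] C. Stephenson, T. Lee. When and how epochwise double descent happens. arXiv:2108.12006.

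[3] R. Heckel, F. F. Yilmaz. Early stopping in deep networks: double descent and how to eliminate it. arXiv:2007.10099.

[4] M. Pezeshki, A. Mitra, Y. Bengio, G. Lajoie. Multi-scale feature learning dynamics: insights for double descent. arXiv:2112.03215.

[5] A. Bodin, N. Macris. Model, sample, and epoch-wise descents: exact solution of gradient flow in the random feature model. NeurIPS 2021.

[6] A. Olmin, F. Lindsten. Towards understanding epoch-wise double descent in two-layer linear neural networks. arXiv:2407.09845.

[7] T. Kubo, R. Uda, Y. Iida. Deep exploration of epoch-wise double descent in noisy data. arXiv:2601.08316.

[8] C.-N. Chou, O. Uzdelewicz, N.-C. Chiu, Y.-Y. Yang, S. Chung. Two speeds of learning: a representation-readout decomposition of grokking and double descent. arXiv:2605.27078.

[9] F. Boncoraglio, L. Zdeborová. When is early stopping beneficial under label noise? A phase diagram for kernel gradient flow. arXiv:2610.33846.

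[10] A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.

[11] N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR, 2021.

[12] S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity. arXiv:2202.05928.

[13] S. Shang, X. Meng, Y. Cao, D. Zou. Initialization matters: on the benign overfitting of two-layer ReLU CNN with fully trainable layers. arXiv:2410.19139.

[14] E. Moroshko et al. Implicit bias in deep linear classification: initialization scale vs training accuracy. NeurIPS 2020.

[15] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS 2018.

[16] Z. Ji, M. Dudík, R. Schapire, M. Telgarsky. Gradient descent follows the regularization path for general losses. COLT 2020.

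[17] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[18] Y. Zhang, Z.-Q. J. Xu, T. Luo, Z. Ma. A type of generalization error induced by initialization in deep neural networks. MSML 2020.

## Appendix

### A.1 Basic properties of the limiting dynamics

Write $H=(h,s)$ with the Hilbert norm $\|H\|^2=\mathbb Eh^2+s^2/\rho$, and abbreviate $\ell(\alpha q)$ to $\ell$. System (2) is locally Lipschitz on $L^2\times\mathbb R^2$, and $H'=-\nabla_H\mathcal L$. Differentiation verifies
$$s=\rho\,\mathbb E[\zeta h],\qquad \alpha^2=\alpha_0^2+\beta(\|H\|^2-1),\qquad -\mathcal L'=\|H'\|^2+\alpha'^2/\beta. \tag{3}$$
The last identity gives global existence. Since $\ell$ is decreasing, $0<\partial_gh\le1$, and hence $\operatorname{Var}(h\mid\zeta)\le1$.

Define the class means and gradient weights
$$u=\mathbb E[h\mid\zeta=1],\quad v=\mathbb E[h\mid\zeta=-1],\quad A=\mathbb E[\ell\,\mathbf 1_{\zeta=1}],\quad B=\mathbb E[\ell\,\mathbf 1_{\zeta=-1}].$$
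Then $s'=\rho\alpha(A-B)$. Also put
$$m=\alpha s,\quad M=\log\frac1{\mathcal L},\quad \delta=1-2\epsilon,\quad \nu=4\epsilon(1-\epsilon)+\frac1\rho,\quad \gamma^2=\frac{1+1/\rho}{\nu}.$$

Let $\psi=(1+1/\rho-\delta\zeta)/\nu$ and $H_*=(\psi,\delta/\nu)/\gamma$. We have $\psi>0$, $\mathbb E\psi=1$ and $\rho\,\mathbb E[\zeta\psi]=\delta/\nu$. Consequently
$$\langle H,H_*\rangle=\mathbb E[\psi q]/\gamma. \tag{4}$$
At $H=H_*$ the function $q$ is identically $\gamma$, so $\|H_*\|=1$.

**Lemma 7.** *For the cross entropy:*

*(a) $\alpha(t)>0$ and $s(t)>0$ for all $t>0$.*

*(b) $\alpha^2\le\alpha_0^2+\sqrt\beta\,(3M_++M_+^2)/\gamma$, where $M_+=\max(M,0)$.*

*(c) $\mathcal L\le2\,\mathbb E[(1+\alpha|g|+m)\ell]$.*

*Proof.* (a) We have $s'(0)>0$. Let $t$ be the first positive time at which $\alpha$ or $s$ vanishes. If $\alpha(t)=0$, then $\alpha'(t)=\beta(\mathbb Eh+\delta s)/2>0$, which is impossible. Otherwise $s(t)=0$. Comparison of scalar differential equations on $[0,t]$ gives $h(t;g,-1)\ge h(t;g,1)$. Thus $A>B$ and $s'(t)>0$, which is also impossible.

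(b) We have $\|H'\|\ge\langle H',H_*\rangle=\alpha\gamma\,\mathbb E\ell$. So (3) gives
$$-\mathcal L'\ge\gamma\,\mathbb E\ell\,|(\alpha^2)'|/\sqrt\beta.$$
The quantity $L(x)+x\ell(x)$ is the binary entropy of $\ell(x)$. When $\alpha'\ge0$, Jensen's inequality therefore gives
$$\mathcal L\le\log2,\qquad \mathcal L\le\mathbb E\ell\,\log(e/\mathbb E\ell)\le2\sqrt{\mathbb E\ell}.$$
At such times $\mathbb E\ell\ge\mathcal L/(3+2M)$, and hence $(\alpha^2)'\le\sqrt\beta(3+2M)M'/\gamma$. Integrate, using that $M$ is increasing.

(c) Use $L(x)\le2(1+\max(-x,0))\ell(x)$ and $q\ge g-s$. ∎

Positivity of $\alpha$ for the square loss is proved in A.7.

### A.2 Derivation of the learning curve (Theorems 1 and 6)

Fix a bounded time interval. In this subsection, bounds hold with probability tending to one, and $o(1)$ means convergence in probability, uniformly in time. For vectors of length $n$ and $p\times n$ matrices, let $\|\cdot\|_n$ be the Euclidean or Frobenius norm divided by $\sqrt n$.

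**Exact equations.** Let $X$ have columns $x_i$, and let $G$ have columns
$$g_i=(W_0W_0^\top/d)^{-1/2}W_0z_i.$$
The entries of $G$ are independent standard Gaussians, independent of the labels. Set $\Delta=WX-G$ and $K=X^\top X$. Standard bounds on Gaussian singular values give
$$\|\Delta(0)\|_n=O\big(p/\sqrt d+\sqrt{p/n}\big)=o(1),\qquad \big\|K-I-\tfrac{2\rho}nyy^\top\big\|_{\rm op}=o(1).$$
With $r_i=\tilde y_i\ell(\tilde y_if(x_i))$, the flow reads
$$\Delta'=2\omega^2\big[(ar^\top)\odot\sigma'(G+\Delta)\big]K,\qquad a'=\frac{\beta}{\omega^2n}\,\sigma(G+\Delta)\,r. \tag{5}$$
The initial loss is bounded. The energy identity of the flow therefore bounds $\|a\|$, $\|W-W_0\|_F/\sqrt n$, $\|\Delta\|_n$ and $\|r\|_n$ by a constant $C$.

**An approximate solution.** The variables $\xi_i=e^\top\sigma(g_i)/\omega$ are independent and symmetric. Their law converges to $\mathcal N(0,1)$ with all moments. Define
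$$h_i=h(t;\tilde y_i\xi_i,\zeta_i),\quad U_i=\tilde y_ih_i-\xi_i,\quad \bar f_i=\alpha(\xi_i+U_i+sy_i),\quad \bar r_i=\tilde y_i\ell(\tilde y_i\bar f_i),$$
$$\bar a=\alpha e/\omega,\qquad \bar\Delta=2\omega\big[(eU^\top)\odot\sigma'(G)+s\,ey^\top\big].$$
Then $U'=\alpha\bar r$ and $|U_i|+|\bar r_i|\le C(1+|\xi_i|)$. Let $\Pi$ be the projection orthogonal to $\mathbf 1\in\mathbb R^p$. We claim that
$$\begin{aligned}
\|\sigma(G+\bar\Delta)^\top\bar a-\bar f\|_n&=o(1),\\
\big\|\bar\Delta'-2\omega^2[(\bar a\bar r^\top)\odot\sigma'(G+\Delta)]K\big\|_n&=o(1),\\
\big\|\bar a'-\tfrac{\beta}{\omega^2n}\Pi\,\sigma(G+\bar\Delta)\bar r\big\|&=o(1).
\end{aligned}\tag{6}$$

We use two observations. First, only an $O(p^{-1/2})$ fraction of the entries of $\Delta$ or $\bar\Delta$ exceed $p^{-1/4}$ in size, and only an $o(1)$ fraction of the entries of $G$ are smaller than that. So an $o(1)$ fraction of the gates change. By Cauchy–Schwarz we may replace $\sigma'(G+\Delta)$ by $\sigma'(G)$ in the second line of (6). For the same reason,
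$$\sigma(G+\bar\Delta)=\sigma(G)+2\omega\big(e(U+sy)^\top\big)\odot\sigma'(G)+o(1)\quad\text{in }\|\cdot\|_n. \tag{7}$$

Second, omitting neuron $j$ changes $\xi_i$ by $O(p^{-1/2})$ in every moment. Hence, in $L^2$ and uniformly in $j$,
$$\frac1n\sum_i\sigma'(G_{ji})y_i\bar r_i\to\tfrac12\mathbb E[\zeta\ell],\qquad \frac1n\sum_i\sigma'(G_{ji})(U_i+sy_i)\bar r_i\to\tfrac12\mathbb E[(q-g)\ell]. \tag{8}$$

The first line of (6) follows from (7) and $p^{-1}\sum_j\sigma'(G_{ji})\to1/2$. The second follows from the formula for $K$ and the first limit in (8).

For the third line, $\Pi\sigma(G)\bar r/n$ is an average of independent vectors, with total variance $O(p/n)$. Its mean is invariant under permutations of neurons of equal sign, so it is a multiple of $e$. The coefficient is $\omega\,\mathbb E[\xi_i\bar r_i]\to\omega\,\mathbb E[g\ell]$. Adding the contribution from (7) and (8) gives $\omega\,\mathbb E[q\ell]\,e$, as required.

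These estimates are uniform in time. The gate estimates are uniform as they stand. The remaining expressions have bounded Lipschitz constants in $t$, because the centered sub-Gaussian matrix $\sigma(G)-\mathbb E\sigma(g)$ has operator norm $O(\sqrt n)$.

**Stability.** Put
$$D=\|\Pi a-\bar a\|+\|\Delta-\bar\Delta\|_n,\qquad b=\mathbb E\sigma(g)\sum_ja_j.$$
Initially $D=o(1)$ and $b=0$. We work up to the first time at which $|b|=1$. Until then $\|a-\Pi a\|=O(p^{-1/2})$.

The matrix $\sigma(G+\Delta)-\mathbb E\sigma(g)$ has operator norm $O(\sqrt n)$, and replacing $\Delta$ by $\bar\Delta$ changes it by at most $\sqrt nD$ in that norm. The vector $f$ of training outputs therefore satisfies $\|f-b\mathbf 1-\bar f\|_n\le CD+o(1)$. Since $\ell$ is Lipschitz, (5) and (6) give
$$D(t)\le o(1)+C\int_0^t(D+|b|).$$

Summing the equation for $a$ over the neurons shows that $b'$ is a positive multiple of
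$$\frac1n\sum_i\tilde y_i\ell\big(\tilde y_i(\bar f_i+b)\big)+O(D)+o(1).$$
At $b=0$ the average is $o(1)$, because $(\tilde y_i\xi_i,\zeta_i)$ is independent of the uniform sign $\tilde y_i$. Its derivative in $b$ is at most $-1/C$ on $[-1,1]$. Thus $|b|$ decreases whenever it exceeds $CD+o(1)$, and so
$$|b(t)|\le C\sup_{[0,t]}D+o(1).$$
Gronwall's inequality gives $D+|b|=o(1)$ on the whole interval. In particular $\hat{\mathcal L}\to\mathcal L$.

**Fresh examples.** We have $\|X^\top\mu-2\rho y/n\|=o(n^{-1/2})$. The equation for $W$ and (8) then give
$$(W-W_0)\mu=2\omega se+o(1).$$
For a fresh $x=y\mu+z$, the vector $(W-W_0)z$ has mean squared norm $O(n/d)$. So $Wx=g_0+2\omega sye+o(1)$ and $W_0x=g_0+o(1)$, where $g_0$ is a fresh standard Gaussian vector.

The variable $(a-\bar a)^\top\sigma(g_0)$ has conditional mean $b$ and conditional variance $\omega^2\|a-\bar a\|^2$. Expanding as in (7), with $\xi_0=e^\top\sigma(g_0)/\omega$, we obtain
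$$f(x)=\alpha(\xi_0+ys)+o(1),\qquad f^\circ(x)=\alpha ys+o(1).$$
The remainders tend to zero in conditional probability, uniformly in $t$. Since $\alpha>0$ and $\xi_0$ is asymptotically standard normal, Theorem 1 follows. Lemma 7(a) then gives Theorem 6. ∎

### A.3 Rate of the final descent (Theorem 2)

We have $\alpha'\ge\beta(\mathbb Eq/2-\alpha\,\mathbb Eq^2/4)$. For $t\ge1$, $\mathbb Eq\ge\mathbb Eh(1)>0$, while (3) gives $\mathbb Eq^2\le C(1+\alpha^2)$. Hence $\inf\alpha>0$.

Suppose $\mathcal L$ stayed bounded away from zero. Then Lemma 7(b) and (3) would bound $\alpha$ and $H$. Lemma 7(c) would give $-\mathcal L'\ge\alpha^2\mathbb E\ell^2\ge c\mathcal L^2$, a contradiction. So $\mathcal L\to0$.

By (4), one of the classes has mean $q$ at most $\gamma\|H\|$. Jensen's inequality gives
$$\mathcal L\ge c\,L(\alpha\gamma\|H\|) \tag{9}$$
with $c=c(\epsilon)>0$. Together with (3), this shows that $\|H\|\to\infty$ and $\alpha\sim\sqrt\beta\|H\|$.

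We now use the comparison idea of [16]. For fixed $\alpha$ the loss is convex in $H$, so for $b>0$
$$L(\alpha\gamma b)\le\mathcal L\quad\Longrightarrow\quad\langle H',bH_*-H\rangle\ge0. \tag{10}$$
Fix $\iota\in(0,1)$. By (9), we may take $b=(1+\iota)\|H\|$ at all large times. This gives $(1+\iota)\langle H,H_*\rangle'\ge\|H\|'$. Integrating and letting $\iota\to0$ shows that $H/\|H\|\to H_*$. In particular $s\sim\delta\|H\|/(\nu\gamma)$.

For large $t$, let $t_-$ be the last earlier time at which $\|H\|=(1-\iota)\|H(t)\|$. By (3), $\alpha\ge\alpha(t_-)$ on $[t_-,t]$. So (10) applies throughout that interval with the constant $b=M(t)/(\gamma\alpha(t_-))$. Integration gives
$$b\,\langle H(t)-H(t_-),H_*\rangle\ge\tfrac12\big(\|H(t)\|^2-\|H(t_-)\|^2\big),$$
and hence $b\ge(1-\iota/2-o(1))\|H(t)\|$. Letting $\iota\to0$ and using (9) for the opposite bound, we get $M\sim\sqrt\beta\gamma\|H\|^2$. Therefore
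$$\frac{\log(1/\mathcal E)}{M}\sim\frac{s^2}{2M}\to\frac{\delta^2}{2\sqrt\beta\,\nu^2\gamma^3}=\chi.\qquad∎$$

### A.4 The first descent and the peak (Theorem 3)

In A.4–A.6 we take $\rho\to\infty$ with $\alpha_0\le\rho^{-1/3}$ and $\epsilon\le\bar\epsilon$. Constants do not depend on $\rho$, $\alpha_0$ or $t$. In A.4 and A.5 they do not depend on $\epsilon$ either.

Fix $m_0\in(0,1]$ with $\ell(m_0)>\bar\epsilon$, and let $t_0$ be the first time at which $m=m_0$.

**Lemma 8.** *On $[0,t_0]$ we have $s'>0$ and $v\le Cs/\rho$. Moreover $s(t_0)\ge c\rho^{1/4}$ and $1/4\le\mathcal L(t_0)\le\log2-c$.*

*Proof.* Put $2c_0=\ell(m_0)-\bar\epsilon$. Initially $A-B=1/2-\epsilon>c_0$. As long as $t\le t_0$ and $A-B\ge c_0$,
$$0\le h-g\le\int_0^t\alpha\le\frac{s}{c_0\rho}.$$
By (3) and $\operatorname{Var}(h\mid\zeta)\le1$, we get $\alpha^2\le\alpha_0^2+Cs^2/\rho$. Multiplying by $\alpha^2$ shows that $\alpha=O(\rho^{-1/4})$.

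Hence $\alpha q=\zeta m+o(1)$ in $L^2$, and $A-B=\ell(m)-\epsilon+o(1)>c_0$. The bounds therefore persist up to $t_0$. At that time $s=m_0/\alpha$ and
$$\mathcal L=\log2-\int_0^{m_0}(\ell(x)-\epsilon)\,dx+o(1).$$
The bounds on $\mathcal L$ follow because $L(1)>1/4$. ∎

**Lemma 9.** *If $\epsilon\ge\rho^{-2/5}$ and $\mathcal L(t)\le\epsilon/4$, then $s(t)\le CM(t)/\sqrt\epsilon$.*

*Proof.* Let $V=\max(u(t),v(t))$. Jensen's inequality gives $\alpha(u+s)\ge1$ and $\alpha(v-s)\ge1$ at time $t$, so $\alpha V\ge1$. By (3), $\epsilon V^2\le1+\alpha^2/\beta$. Hence $\alpha(t)^2\ge c\epsilon$.

Let $t_-$ be the last time in $[0,t]$ at which $B\le2A$. On $(t_-,t]$ we have $\alpha(A+B)\le-3s'/\rho$, so $s$ decreases there, by a total amount $\Delta s\ge0$. Within each class, $h$ increases and $\ell$ decreases with $g$, so they are negatively correlated. Since $u$ and $v$ increase with time, on this interval
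$$(\mathbb Eh^2)'\le2\alpha(uA+vB)\le-6Vs'/\rho.$$
By (3),
$$\alpha(t)^2-\alpha(t_-)^2\le\frac\beta\rho\big(6V\Delta s-(\Delta s)^2\big)\le\frac{9\beta V^2}\rho\le\frac{9(\beta+\alpha(t)^2)}{\rho\epsilon}=o(\alpha(t)^2).$$
The last step uses $\rho\epsilon^2\to\infty$. With Lemma 7(b), we conclude that $c\sqrt\epsilon\le\alpha(t_-)\le CM(t)$.

At time $t_-$, splitting on the event $g<-s/2$ gives $\mathbb E\ell\le3A\le3(e^{-s^2/8}+e^{-m/2})$. Lemma 7(c) and Cauchy–Schwarz yield
$$e^{-M(t)}\le\mathcal L(t_-)\le C(1+\alpha+m)\big(e^{-s^2/16}+e^{-m/4}\big)\Big|_{t_-}.$$
So either $s(t_-)^2\le CM(t)$ or $m(t_-)\le CM(t)$. In both cases $s(t)\le s(t_-)\le CM(t)/\sqrt\epsilon$. ∎

Theorem 3 follows by choosing $t_1$ with $\mathcal L(t_1)=\epsilon/4$.

The lemmas also prove Theorem 4 for $\epsilon\ge\rho^{-2/5}$. Indeed $s(T)\le C\rho^{1/5}\log\rho<s(t_0)$, and Theorem 2 supplies the later descent.

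### A.5 Reduction to scalar equations at small noise

From now on $0<\epsilon\le\rho^{-2/5}$. The case $\epsilon=0$ is immediate because $B=0$. Put
$$\lambda=\log\rho,\qquad \Lambda=\log(1/\epsilon),\qquad k=\rho\epsilon,\qquad \phi=v/s,\qquad R=B/A.$$
The test error rises exactly when $R>1$. Let $x_c=\alpha(u+s)$ and $x_f=m(\phi-1)$ be the mean clean and flipped margins. The estimates below are uniform on $[t_0,T]$.

**Averaging over $g$.** Lemma 7(b) gives $\alpha\le\bar\alpha:=C\lambda\rho^{-1/10}$ on $[0,T]$. If $\bar q=\mathbb E[q\mid\zeta]$, then $|q-\bar q|\le|g|+1$. Since $\log\ell$ is 1-Lipschitz, on $[0,T]$ we have
$$\mathbb E[\ell\mid\zeta]=(1+O(\alpha))\,\ell(\alpha\bar q),\qquad \operatorname{Cov}(q,\ell\mid\zeta)=O(\alpha)\,\mathbb E[\ell\mid\zeta]. \tag{11}$$
In particular
$$R=(1+o(1))\tilde R,\qquad \tilde R:=\frac{\epsilon\,\ell(x_f)}{(1-\epsilon)\,\ell(x_c)}.$$

**Order of the margins.** At $t_0$ we have $x_f<x_c$. At a time of equality, (11) would give $B=o(A)$ and
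$$(u+2s-v)'=\alpha A\big(2\rho+o(\rho)\big)>0.$$
So $x_f<x_c$ throughout. Combining $v<u+2s$ with $(1-\epsilon)u=s/\rho+\epsilon v$ gives
$$u=O(\rho^{-2/5})\,s,\qquad 0\le\phi\le2+o(1).$$
Also $L(x_c)\le\mathcal L\le\log2-c$, so $m\ge c$.

**The gain.** Let $N^2=(1-\epsilon)u^2+\epsilon v^2+s^2/\rho$. By (3),
$$\alpha^2=\alpha_0^2+\beta\big(N^2+\mathbb E\operatorname{Var}(h\mid\zeta)-1\big).$$
Thus $c\le m\le(\alpha_0+\sqrt\beta N)\sqrt\rho N$, which gives $N\ge c\rho^{-1/4}$.

Next, $\mathbb Eh=s/\rho+2\epsilon v=O(\rho^{-1/5}N)$. The derivative of $\operatorname{Var}(h\mid\zeta)$ is $2\alpha\operatorname{Cov}(q,\ell\mid\zeta)$, so (11) gives
$$\mathbb E\operatorname{Var}(h\mid\zeta)-1=O(\bar\alpha\,\mathbb Eh)=O(\lambda\rho^{-1/20}N^2).$$
Both $\alpha_0^2$ and $u^2$ are also $o(N^2)$. Therefore
$$\alpha^2=(1+o(1))\frac{\beta s^2}\rho(1+k\phi^2),\qquad S:=\frac{\beta s^4}\rho=(1+o(1))\frac{m^2}{1+k\phi^2}. \tag{12}$$
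Minimizing the test error is the same as maximizing $S$.

**A change of clock.** Let a dot denote $(\rho\alpha^2A)^{-1}d/dt$. Then
$$\alpha\dot s=1-R,\qquad \alpha\dot v=R/k,\qquad \alpha\dot u=O(1/\rho).$$
By (11) and (12),
$$P:=s\dot\alpha=\frac{1+(\phi-1)R}{1+k\phi^2}+o(1+R).$$
It follows that
$$\dot m=1-R+P,\qquad m\dot\phi=R/k-\phi(1-R), \tag{13}$$
and
$$\begin{gathered}(\log\tilde R)^{\displaystyle\cdot}=\ell(-x_c)\,\dot x_c-\ell(-x_f)\,\dot x_f,\\ \dot x_c=1-R+P+o(1+R),\qquad \dot x_f=R/k+R-1+(\phi-1)P.\end{gathered}\tag{14}$$

**A bound on $R$.** Initially $\tilde R(t_0)=O(\epsilon)$. Suppose $\tilde R=10$ at some time. Then $\dot x_f\ge7$. If $\phi\le1$, we have $\dot x_c<0$. If $\phi>1$, we have $\dot x_c\le2+o(1)$ and $\ell(-x_f)\ge1/2$. In both cases $\tilde R$ is decreasing, by (14). Hence $R\le11$ throughout.

Lemma 7(c) now gives $L(x_c)\le\mathcal L\le C(1+m)e^{-m}$. So $m=O(\lambda)$ and $x_c=m+o(1)$. We obtain
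$$m=M+O(\log\lambda),\qquad R=(1+o(1))\,Z\,\ell(x_f),\qquad Z:=\epsilon(1+e^m). \tag{15}$$

### A.6 Derivation of the critical noise levels (Theorem 4)

By passing to subsequences, it suffices to treat sequences along which
$$k\to k_\infty\in[0,\infty],\qquad k\lambda\to\kappa\in[0,\infty].$$
Constants may now depend on these limits.

**Step 1: if $k_\infty=0$, the error is strictly decreasing on $[0,T]$ when $\kappa<c_*$, and it rises before $T$ when $\kappa>c_*$.**

In this case (13) gives $\dot m=2-(2-\phi)R+o(1)$. Let $K_0=\min(k^{-1/2},\lambda^{1/2})$, and let $t_a$ be the first time at which $e^m=K_0\rho$. By (15), $t_a<T$.

On $[t_0,t_a]$ we have $Z=o(1)$, $\dot m=2+o(1)$ and $d\phi/dm\le Ce^m/(\rho m)$. So on this interval $R=o(1)$ and $\phi=O(K_0/\lambda)=o(1)$.

Whenever $m=m(t_a)$ we have $\dot m>0$. Hence $m\ge m(t_a)$ at all later times. At any such time with $\phi\le1$, we have $\ell(x_f)\ge1/2$, and (15) gives
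$$R/k\ge K_0/3\to\infty,\qquad Z\le23,\qquad m\le\Lambda+4.$$
By (13), $\phi$ increases until it reaches $1$, and it never returns below $1$.

While $\phi\le1$ we have $km\to\kappa$. For $\kappa=0$ this follows from $m=O(\lambda)$. For $\kappa>0$ it follows from $\Lambda\sim\lambda$, and in that case $\phi$ reaches $1$ before $T$, because $m(T)\sim\theta\lambda$.

Using $\phi$ as the independent variable, (13) and (15) give
$$\frac{dZ}{d\phi}=\frac{km}{\ell(x_f)}\Big(2-(2-\phi)Z\,\ell(x_f)+o(1)\Big). \tag{16}$$
Here $\ell(x_f)\in[1/2,1]$, and $\ell(x_f)\to1$ uniformly when $\phi$ stays away from $1$. For $\kappa<\infty$, Gronwall's inequality shows that $Z$ converges uniformly to the solution of
$$dZ_\kappa/d\phi=\kappa\big(2-(2-\phi)Z_\kappa\big),\qquad Z_\kappa(0)=0.$$
We have $Z_0\equiv0$. For $\kappa>0$ the solution is increasing, since its second derivative would be positive at a first critical point. Its final value is
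$$Z_\kappa(1)=2\kappa\int_0^1e^{-\kappa(w+w^2/2)}\,dw=2\int_0^{3\kappa/2}\frac{e^{-x}\,dx}{\sqrt{1+2x/\kappa}}.$$
This increases strictly from $0$ to $2$ with $\kappa$, and equals $1$ at $\kappa=c_*$.

If $c_*<\kappa<\infty$, then $R>1$ at some $\phi<1$. The same holds if $\kappa=\infty$, because (16) rules out $Z\le1.1$ on the whole range $\phi\in[1/2,3/4]$.

If $\kappa<c_*$, then $R\le Z_\kappa(1)+o(1)<1$ while $\phi\le1$. At $\phi=1$ we have $\tilde R\le1/2+o(1)$. If $\tilde R=3/4$ at a later time, (14) gives
$$(\log\tilde R)^{\displaystyle\cdot}\le O(1)-R/(2k)<0.$$
So $R<1$ up to time $T$. Together with Lemma 8, this proves part 1 of the theorem.

**Step 2: if $k_\infty>0$, EDD occurs on $[0,T]$.**

Let $r_0=\min(1,k)/10$. At $\tilde R=r_0$, (14) gives $\dot x_c\ge0.9-o(1)$ and $\dot x_f\le0.3+o(1)$. Since $\ell(-x_c)\ge1/2$, $\tilde R$ is increasing there. So it never falls back below $r_0$.

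Before $\tilde R$ reaches $r_0$, (13) keeps $\phi\le1/2$, and then (15) forces $m<\Lambda$. Consequently $c\le R\le11$ whenever $m\ge\Lambda$.

Fix a small $\iota>0$. For $m\ge(1+\iota)\Lambda$, (15) now gives $x_f=m-\Lambda+O(1)$, so $\phi=2-\Lambda/m+o(1)$. By (12),
$$S=(1+o(1))\,\Lambda^2F_k(m/\Lambda),\qquad F_k(x)=\frac{x^2}{1+k(2-1/x)^2}. \tag{17}$$
Both terms of
$$1/F_k(x)=x^{-2}+k\big(1-(1-1/x)^2\big)^2$$
are strictly decreasing for $x\ge1$.

Up to the first time at which $m=(1-\iota)\Lambda$, we have $R=O(\epsilon^\iota)$. Then (13) gives $\phi=O(1/\rho+\epsilon^\iota/k)$, so $k\phi^2=o(1)$ and $S\sim m^2$.

Consider the first times at which $m=(1-\iota)\Lambda$ and $m=(1+\iota)\Lambda$, followed by $T$. Up to factors $1+o(1)$, the values of $S/\Lambda^2$ at these three times are
$$(1-\iota)^2,\qquad F_k(1+\iota),\qquad F_k(x_T),$$
where $x_T=m(T)/\Lambda\in[\theta-o(1),\,5\theta/2+o(1)]$. For small $\iota$, the middle value is at most $(1+\iota)^2/(1+k)$, which is smaller than the first by a fixed factor. It is also smaller than the third by a fixed factor, uniformly in $k$. So EDD occurs on $[0,T]$.

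If $k_\infty<\infty$, then $x_T\to\theta$. If $k_\infty=\infty$, then $F_k(x_T)\to0$. The equation $F_k(\theta)=1$ has the unique solution
$$k_2=\frac{\theta^2(\theta^2-1)}{(2\theta-1)^2}=\rho\epsilon_2.$$
For $k_\infty>k_2$ and small $\iota$, the first of the three values therefore exceeds the third. This proves part 3.

**Step 3: if $\kappa>0$ and $k_\infty<k_2$, the time $T$ is the unique minimizer.**

Here $\Lambda\sim\lambda$ and $S(T)/\lambda^2\to F_{k_\infty}(\theta)>1$. This follows from (17), or directly from (12) when $k_\infty=0$. Choose $\iota>0$ with $(1+3\iota)^2<F_{k_\infty}(\theta)$. While $M\le(1+2\iota)\lambda$, Lemma 8, (12) and (15) give $S<S(T)$.

Once $M\ge(1+\iota)\lambda$, the bound $R\le11$ and (15) force $x_f\to\infty$. In particular $\phi>1$, and (14) becomes
$$k(\log\tilde R)^{\displaystyle\cdot}=2k(1-R)-R+k(2-\phi)\frac{1+(\phi-1)R}{1+k\phi^2}+o(1).$$
The main term is affine in $R$, with bounded negative slope. At $R=1$ it equals
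$$-\frac{1+2k\phi(\phi-1)}{1+k\phi^2}\le-\frac1{1+4k}+o(1).$$
So there is $c>0$ such that $(\log\tilde R)^{\displaystyle\cdot}\le-c$ whenever $\tilde R\ge1-c$.

After a bounded interval on the new clock, we therefore have $R<1$ until $T$. During that interval $m$ changes by $O(1)$, so $M$ changes by $O(\log\lambda)$. Thus $S$ is strictly increasing from the time $M=(1+2\iota)\lambda$ up to $T$, which proves the claim.

When $\kappa>c_*$, Step 1 or Step 2 supplies a rise of the error before $T$. This proves part 2. ∎

### A.7 The square loss (Theorem 5)

Let $\bar\delta=\sqrt{1-\delta^2}$ and $\zeta^\perp=(1-\delta\zeta)/\bar\delta$. This coordinate is omitted if $\epsilon=0$. The functions $g,\zeta,\zeta^\perp$ are orthonormal, and $1=\delta\zeta+\bar\delta\zeta^\perp$.

Since $\ell(x)=1-x$, the solution of (2) has the form
$$q=Jg+X_1\zeta+X_2\zeta^\perp,\qquad X_1=(1+1/\rho)s.$$
Put $r_1=\delta-\alpha X_1$, $r_2=\bar\delta-\alpha X_2$ and $Q=X_1r_1+X_2r_2-\alpha J^2$. Then
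$$X_1'=(1+\rho)\alpha r_1,\qquad X_2'=\alpha r_2,\qquad J'=-\alpha^2J,\qquad \alpha'=\beta Q.$$

Up to the first zero of $r_1$, we have $X_1>0$ for $t>0$, $X_2\ge0$ and $\alpha>0$. Indeed, a first zero of $\alpha$ would have $\alpha'=\beta(\delta X_1+\bar\delta X_2)>0$. So the error decreases during this period.

Suppose $r_1$ first vanishes at $t_*$. The equation
$$r_1'=-(1+\rho)\alpha^2r_1-\beta QX_1 \tag{18}$$
shows that $Q(t_*)\ge0$. At any time with $Q=0$, $r_1\le0$ and $\alpha,X_1>0$, differentiation gives
$$Q'=\alpha\big((1+\rho)r_1^2+r_2^2\big)-\rho\alpha^2X_1r_1+\alpha^3J^2>0. \tag{19}$$
Hence $Q>0$ just after $t_*$.

As long as $Q>0$, the gain $\alpha$ increases and (18) keeps $r_1<0$, which in turn keeps $X_1>\delta/\alpha>0$. By (19), $Q$ cannot return to zero. So $\alpha>0$ and $s'<0$ for all $t>t_*$.

Finally, the loss is bounded, so $\alpha X_1$ and hence $\alpha s$ are bounded. By (3),
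$$s^4\le\rho\big(s^2+(\alpha s)^2/\beta\big).$$
Thus $s$ is bounded, and $\inf_t\mathcal E(t)>0$. ∎
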